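# Exact Range of Stone–Čech Robust Optimality Conditions and Their Optimal Defect under Affine Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li and Feng stated a Fritz John condition for uniformly locally Lipschitz uncertain multiobjective problems. It uses the Stone–Čech compactification $\beta U$ of an arbitrary completely regular uncertainty set $U$ and a sequentially relaxed Clarke subdifferential. We determine when this condition is valid. For infinite $U$, it is valid for all data exactly when every sequence in $U$ has a subsequence converging in $\beta U$ and the dual ball of the decision space is weak\* sequentially compact. For data continuous in the uncertain parameter, the first requirement becomes selective sequential pseudocompactness of $\beta U$. In particular, every noncompact metrizable $U$ carries a counterexample. For locally Lipschitz data that are affine in a parameter from a bounded subset $U$ of a Banach space, we prove a pointbased Fritz John condition with an additive defect and identify the least possible defect constant $\delta(U)$. It satisfies $\chi(U)/2\le\delta(U)\le 2\chi(U)$, where $\chi$ is the Hausdorff measure of noncompactness, and both constants are optimal.

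**Keywords** Robust optimality conditions · Stone–Čech compactification · Affine uncertainty · Measure of noncompactness · Simons' theorem

**Mathematics Subject Classification** 90C46 · 90C29 · 49J52 · 46B50 · 54D35

## 1 Introduction

In minmax robust optimization, each uncertain objective or constraint is replaced by its supremum over an uncertainty set [1]. Fritz John (FJ) conditions for the resulting problem therefore rest on an estimate for the subdifferential of a supremum. The most convenient estimates are pointbased: they involve only the candidate solution and the scenarios that are worst there.

For nonconvex Lipschitz data, Clarke [4, Theorem 2.8.2] obtained an estimate in terms of worst scenarios when the index set is sequentially compact. Compactness assumptions also appear in [2, 3, 19]. Mordukhovich and Nghia [14] and Pérez-Aros [15] treated arbitrary index sets, using almost active indices and subgradients at nearby points. For convex data, Correa, Hantoute and López [5, 6] recovered exactly active indices by passing to the Stone–Čech compactification.

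Wang, Li and Feng [18] carried this device over to nonconvex uncertain multiobjective problems. Their Theorem 3.1 states an FJ condition for every completely regular uncertainty set, with a relaxed subdifferential defined by sequences. Consider, however,

$$f(x,n)=x+\min\{\max\{-2x,0\},2^{-n}\}-2^{-n-2},\qquad x\in\mathbb R,\ n\ge1 .$$

The supremum over $n$ has a local minimum at $0$. The worst scenarios there are the points of $\beta\mathbb N\setminus\mathbb N$, and each carries the function $x\mapsto x$. Convergent sequences in $\beta\mathbb N$ are eventually constant, so the FJ condition reads $0\in\{1\}$. This raises the question studied here: *for which uncertainty sets does compactification give a valid multiplier rule, and how large is the error when it does not?*

We first characterize the sets and decision spaces on which the rule of [18] is valid, both for all data and for data continuous in the parameter (Theorem 3.1). Among metrizable sets, only the compact ones qualify. For continuous data on a separable space, every cube $[0,1]^\Gamma$ qualifies, although large cubes are not sequentially compact.

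The rule can be restored by using nets (Remark 3.1), but this does not make it pointbased. We therefore turn to affine uncertainty over a bounded subset $U$ of a Banach space. Theorem 4.1 gives an FJ condition with ordinary Clarke subdifferentials, exactly worst scenarios of the compactification, and the least possible defect $\delta(U)$. Theorem 4.2 proves the sharp bounds

$$\tfrac12\chi(U)\le\delta(U)\le2\chi(U).$$

These two theorems involve no relaxed subdifferential, so they do not depend on a choice between sequences and nets. Earlier scalarization results impose compactness on the difference quotients of the data [13, 17]. Here the data are arbitrary locally Lipschitz maps, and the condition falls on $U$. To our knowledge, these characterizations and bounds are new.

Several ideas are borrowed. The sufficiency proof in Sect. 3 is the argument of [4, 18] with its extraction steps justified. The topological property for continuous data comes from [7]. Our use of Simons' theorem [16] adapts the proof that a space with a strongly subdifferentiable norm is Asplund [11]. The attainment argument in Corollary 4.1 adapts a known one for dual norms [9].

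Section 2 fixes notation and collects tools. Section 3 treats general data, Sect. 4 treats affine uncertainty, and Sect. 5 concludes.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $B_{X^*}$ is the closed unit ball of its dual, and $\mathrm{cl}^*\mathrm{co}$ denotes the weak\* closed convex hull. For a locally Lipschitz $\varphi$, the Clarke subdifferential $\partial\varphi(x)$ is the weak\* compact convex set whose support function is the Clarke derivative $\varphi^\circ(x;\cdot)$. We use the closedness of its graph, the sum, chain and finite maximum rules, and Lebourg's mean value theorem [4, Chap. 2]. The symbol $\partial_1$ refers to the first variable.

Let $U$ be a nonempty completely regular Hausdorff space, viewed as a dense subspace of $\beta U$. For $f:X\times U\to\mathbb R$, put

$$F(x):=\sup_{u\in U}f(x,u),\qquad \hat f(x,\mu):=\inf_{W}\ \sup_{u\in W\cap U}f(x,u),$$

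where $W$ runs over the neighborhoods of $\mu\in\beta U$. As in [18], we require that $F$ and $\hat f$ be real-valued and that each point have a neighborhood on which all $f(\cdot,u)$ are Lipschitz with a common rank. Such an $f$ is called *admissible*.

For admissible $f$, the functions $F$ and $\hat f(\cdot,\mu)$ inherit the local Lipschitz rank. The function $\hat f(x,\cdot)$ is upper semicontinuous, majorizes $f(x,\cdot)$ on $U$, and has maximum $F(x)$. If $f(x,\cdot)$ is continuous, then $\hat f(x,\cdot)$ is its continuous extension. A point $\mu$ is *active* at $x$ if $\hat f(x,\mu)=F(x)$.

Following [18, formula (1)], let $\bar\partial_1\hat f(\bar x,\mu)$ be the weak\* closed convex hull of all weak\* limits of sequences

$$x_n^*\in\partial_1\hat f(x_n,\mu_n),\qquad x_n\to\bar x,\quad \mu_n\to\mu\ \text{ in }\beta U. \tag{1}$$

Set

$$Df(\bar x):=\mathrm{cl}^*\mathrm{co}\bigcup\{\bar\partial_1\hat f(\bar x,\mu):\mu\text{ is active at }\bar x\}.$$

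We consider the problem

$$\text{(UMP)}\qquad \min_{x\in X}\ (f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{s.t.}\quad g_i(x,v_i)\le0,\quad i=1,\dots,m,$$

with $l\ge1$, $m\ge0$ and admissible data, whose suprema are denoted by $F_k$ and $G_i$. Since we classify one uncertainty set at a time, all parameters range over $U$.

**Definition 2.1** A point $x$ is *feasible* if $G_i(x)\le0$ for all $i$. A feasible $\bar x$ is a *local robust weakly efficient solution*, briefly a *solution*, if no feasible $x$ near $\bar x$ satisfies $F_k(x)<F_k(\bar x)$ for all $k$. A *multiplier* at $\bar x$ is a pair $(\theta,\lambda)\in\mathbb R^l_+\times\mathbb R^m_+$ with $\sum_k\theta_k+\sum_i\lambda_i=1$ and $\lambda_iG_i(\bar x)=0$ for all $i$.

**Definition 2.2** The *FJ rule is valid* for a class of data on $X\times U$ if every solution $\bar x$ of every problem (UMP) with data in that class has a multiplier such that

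$$0\in\sum_k\theta_kDf_k(\bar x)+\sum_i\lambda_iDg_i(\bar x). \tag{2}$$

In these terms, [18, Theorem 3.1] asserts validity for all admissible data, all $X$ and all $U$.

**Lemma 2.1** [4, 18] *Every solution $\bar x$ has a multiplier with $0\in\sum_k\theta_k\partial F_k(\bar x)+\sum_i\lambda_i\partial G_i(\bar x)$.*

This follows from Fermat's rule and the finite maximum rule, since $\bar x$ locally minimizes $\max_{k,i}\{F_k-F_k(\bar x),G_i\}$.

The next fact is classical in nature (cf. [10, Chap. 9]). We include a proof.

**Lemma 2.2** *Let $h:\beta U\to\mathbb R$ be continuous and positive on $U$. If $\mu_n\to\mu$ and $h(\mu)=0$, then $\mu_n=\mu$ for all large $n$.*

**Proof** Otherwise we may assume that the $\mu_n$ are distinct, differ from $\mu$, and satisfy $h(\mu_n)<1/n$. Choose pairwise disjoint open sets $W_n\ni\mu_n$ on which $h<1/n$. Take continuous $b_n:\beta U\to[0,1]$ vanishing off $W_n$ with $b_n(\mu_n)=1$.

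Each point of $U$ has a neighborhood meeting only finitely many $W_n$. Hence $\sum_n(-1)^nb_n$ is bounded and continuous on $U$. By density, its continuous extension equals $(-1)^nb_n$ on $W_n$. It thus takes the value $(-1)^n$ at $\mu_n$, which contradicts convergence. □

**Lemma 2.3** (Simons [16]) *Let $(h_n)$ be a uniformly bounded sequence of real functions on a set $S$, and let $M\subseteq S$. Suppose that every function $\sum_n\alpha_nh_n$ with $\alpha_n\ge0$ and $\sum_n\alpha_n=1$ attains its supremum over $S$ at a point of $M$. Then*

$$\sup_{z\in S}\limsup_n h_n(z)=\sup_{z\in M}\limsup_n h_n(z).$$

**Lemma 2.4** (James [12]) *A bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

## 3 Validity of the Optimality Conditions for General Data

Two properties of the uncertainty set govern the rule.

- **(S)** Every sequence in $U$ has a subsequence converging in $\beta U$.
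- **(SS)** For every sequence of nonempty open sets $W_n\subseteq\beta U$, there are $\mu_n\in W_n$ such that $(\mu_n)$ has a convergent subsequence.

By density, (S) implies (SS). Property (SS) says that $\beta U$ is selectively sequentially pseudocompact in the sense of [7].

**Proposition 3.1** *Let $B_{X^*}$ be weak\* sequentially compact and let $f$ be admissible. Assume either (S), or (SS) together with the continuity of every $f(x,\cdot)$. Then $\partial F(\bar x)\subseteq Df(\bar x)$ for all $\bar x\in X$.*

**Proof** Fix $y\in X$. Choose $x_n\to\bar x$ and $\tau_n\downarrow0$ such that, with $x_n':=x_n+\tau_ny$,

$$\frac{F(x_n')-F(x_n)}{\tau_n}\to F^\circ(\bar x;y). \tag{3}$$

The set $W_n:=\{\mu:\hat f(x_n',\mu)>F(x_n')-\tau_n^2\}$ meets $U$, and it is open in the continuous case. Under either assumption we may therefore pass to a subsequence and find $\mu_n\in W_n$ with $\mu_n\to\mu$. The common Lipschitz bound gives $\hat f(\bar x,\mu_n)\to F(\bar x)$. By upper semicontinuity, $\mu$ is active at $\bar x$.

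Lebourg's theorem provides $\xi_n\in[x_n,x_n']$ and $x_n^*\in\partial_1\hat f(\xi_n,\mu_n)$ with

$$\tau_n\langle x_n^*,y\rangle=\hat f(x_n',\mu_n)-\hat f(x_n,\mu_n)\ge F(x_n')-F(x_n)-\tau_n^2 .$$

A subsequence of the bounded sequence $(x_n^*)$ converges weak\* to some $x^*$. Then $x^*\in Df(\bar x)$ and $\langle x^*,y\rangle\ge F^\circ(\bar x;y)$. Since $y$ was arbitrary, the inclusion follows. □

All counterexamples in this section come from one construction. Fix $\ell\in X^*\setminus\{0\}$ and a sequence $(e_j^*)_{j\ge1}$ in $B_{X^*}$. For $n\in\{2j-1,2j\}$, put $t_n:=2^{-j}$, $z_n^*:=(-1)^ne_j^*$ and

$$p_n(x):=\min\{\max\{\langle z_n^*-2\ell,x\rangle,0\},t_n\}-t_n/4 .$$

These functions have a common Lipschitz rank and satisfy

$$|p_n|\le t_n,\qquad p_n(0)=-t_n/4,\qquad \partial p_n(x)\subseteq[0,1]\,(z_n^*-2\ell). \tag{4}$$

**Lemma 3.1** *Let $b_n:U\to[0,1]$ be functions, each attaining the value $1$, no two of which are nonzero at the same point. Then*

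$$f(x,u):=\ell(x)+\sum_nb_n(u)p_n(x) \tag{5}$$

*is admissible, $F(0)=0$, and $0$ is a local minimizer of $F$.*

**Proof** For each $u$, at most one term of the sum is present, so $f$ is admissible. Moreover, $F\ge\ell+p_n$ for every $n$. Letting $n\to\infty$ gives $F\ge\ell$. Since $f(0,\cdot)\le0$, we obtain $F(0)=0$, and $F(x)\ge0$ whenever $\ell(x)\ge0$.

Now let $s:=-\ell(x)\in(0,1/4]$. Choose $j\ge1$ with $2^{-j-2}<s\le2^{-j-1}$, and then $n\in\{2j-1,2j\}$ with $\langle z_n^*,x\rangle\ge0$. Then $p_n(x)\ge2s-t_n/4>s$, so $F(x)>0$. □

**Theorem 3.1** *Let $U$ be infinite.*

*(i) The FJ rule is valid for all admissible data if and only if $B_{X^*}$ is weak\* sequentially compact and (S) holds.*

*(ii) The FJ rule is valid for all admissible data that are continuous in $u$ if and only if $B_{X^*}$ is weak\* sequentially compact and (SS) holds.*

*In each case, if the rule fails, it fails for an unconstrained problem with one objective.*

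**Proof** Sufficiency follows from Lemma 2.1 and Proposition 3.1. For necessity, by Lemma 3.1, it is enough to produce data of the form (5) with $Df(0)=\{\ell\}$.

*Step 1: continuous data.* Let $W_n$ be pairwise disjoint nonempty open subsets of $\beta U$. Take continuous $b_n:\beta U\to[0,1]$ vanishing off $W_n$ and equal to $1$ at a point of $W_n\cap U$. The series in (5) converges uniformly on $\beta U$. Thus $f$ is continuous in $u$, and (5) also gives $\hat f$. A point $\mu$ is active at $0$ exactly when all $b_n(\mu)$ vanish, and then $\hat f(\cdot,\mu)=\ell$.

Suppose that $Df(0)\ne\{\ell\}$. Then there are $x_j\to0$, an active $\mu$, points $\mu_j\to\mu$, and $x_j^*\in\partial_1\hat f(x_j,\mu_j)$ converging weak\* to some $x^*\ne\ell$. By (4), for large $j$ there are indices $n_j$ with

$$\mu_j\in W_{n_j},\qquad x_j^*=\ell+c_j(z_{n_j}^*-2\ell),\qquad 0<c_j\le b_{n_j}(\mu_j).$$

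We may assume that $c_j\to c$, and $c>0$ because $x^*\neq\ell$. For each fixed $n$ we have $b_n(\mu_j)\to b_n(\mu)=0$, so no index occurs infinitely often among the $n_j$. After a further extraction, we obtain

$$n_1<n_2<\cdots,\qquad \mu_j\in W_{n_j}\text{ converges},\qquad z_{n_j}^*\text{ converges weak*}. \tag{6}$$

*Step 2: the condition on $X$.* Suppose that $B_{X^*}$ is not weak\* sequentially compact. Choose $(e_j^*)$ with no weak\* convergent subsequence. Then $(z_n^*)$ has none either. The infinite Hausdorff space $\beta U$ contains a sequence of disjoint nonempty open sets, and (6) is impossible. Hence $Df(0)=\{\ell\}$. This proves that the condition on $X$ is necessary in both (i) and (ii).

*Step 3: necessity of (SS).* Let $(O_n)$ witness the failure of (SS). No point belongs to infinitely many $O_n$. Therefore the closed sets $C_N:=\beta U\setminus\bigcup_{n\ge N}O_n$ cover $\beta U$. By Baire's theorem, every nonempty open set has a nonempty open subset contained in some $C_N$.

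Start with $k_1=1$. Inductively choose $k_{n+1}>k_n$ and a nonempty open set $W_n\subseteq O_{k_n}\cap C_{k_{n+1}}$. The $W_n$ are pairwise disjoint and still witness the failure of (SS). Apply Step 1 with $e_j^*=0$. Again (6) is impossible, so $Df(0)=\{\ell\}$.

*Step 4: necessity of (S).* Let $(u_n)\subseteq U$ have no subsequence converging in $\beta U$. We may assume that its terms are distinct. In (5), take $e_j^*=0$ and let $b_n$ be the indicator function of $\{u_n\}$. Since $p_n\to0$ uniformly,

$$\hat f(\cdot,\mu)=\begin{cases}\ell,&\mu\notin\{u_n:n\ge1\},\\ \ell+p_n,&\mu=u_n\text{ is isolated in }U,\\ \ell+\max\{p_n,0\},&\mu=u_n\text{ is not isolated in }U.\end{cases}$$

Because $p_n(0)<0$, every $\mu$ that is active at $0$ satisfies $\hat f(\cdot,\mu)=\ell$ near $0$.

Let $x_j\to0$ and let $\mu_j$ converge to an active $\mu$. The sequence $(\mu_j)$ contains only finitely many distinct points $u_n$. Hence, for large $j$, either $\mu_j=\mu$ or $\mu_j\notin\{u_n:n\ge1\}$. In both cases $\partial_1\hat f(x_j,\mu_j)=\{\ell\}$ for large $j$. Thus $Df(0)=\{\ell\}$. □

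For finite $U$, the rule is valid on every $X$ by the finite maximum rule.

**Corollary 3.1** *Let $B_{X^*}$ be weak\* sequentially compact, as is the case for separable $X$.*

*(i) If $U$ is metrizable, the FJ rule is valid for either class in Theorem 3.1 if and only if $U$ is compact.*

*(ii) If $U=[0,1]^\Gamma$, the rule is valid for admissible data continuous in $u$, whatever the set $\Gamma$.*

*(iii) If $U=[0,1]^{\omega_1}$, validity for all admissible data is equivalent to $\aleph_1<\mathfrak s$, where $\mathfrak s$ is the splitting number. For $X=\mathbb R$, it is therefore independent of ZFC.*

**Proof** (i) Compact metrizable spaces satisfy (S). If $U$ is not compact, there is a continuous $h:U\to(0,1]$ with infimum $0$. Extend $h$ to $\beta U$. By Lemma 2.2, the sets $\{0<h<1/n\}$ violate (SS).

(ii) Property (SS) is known here [7]. Indeed, each $W_n$ contains a basic open set involving finitely many coordinates. So all $\mu_n$ can be chosen to vanish outside one countable subset of $\Gamma$, and such a sequence has a convergent subsequence.

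(iii) The cardinal $\mathfrak s$ is the least $\kappa$ for which $\{0,1\}^\kappa$ is not sequentially compact, and both $\mathfrak s=\aleph_1$ and $\mathfrak s>\aleph_1$ are consistent [8]. The cube $[0,1]^{\omega_1}$ contains $\{0,1\}^{\omega_1}$ as a closed subspace and is also a continuous image of it. Hence one is sequentially compact exactly when the other is. □

**Remark 3.1**

(i) The proof of [18, Theorem 3.1] obtains its limits from compactness. This yields subnets, whereas (1) requires sequences. Step 3 with $U=\beta\mathbb N$ also contradicts [18, Corollary 3.1]. Adding the constraint $\ell(x)-1\le0$ gives counterexamples to the KKT theorems of [18, Sect. 4]. Those theorems are deduced from (2), so they remain true under the conditions of Theorem 3.1.

(ii) If weak\* cluster points of $(x_n^*)$ are admitted in (1), as in [4], the condition on $X$ disappears. The conditions on $U$ remain necessary, because in Steps 3 and 4 the sequences $(x_j^*)$ converge to $\ell$ in norm.

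(iii) If nets are admitted throughout (1), the proof of Proposition 3.1 works for every $X$ and $U$. The resulting estimate uses subgradients at nearby points and almost active scenarios, as in [14, 15].

## 4 Affine Uncertainty and the Optimal Defect

The counterexamples above depend on $u$ in a specially designed way. We now restrict the dependence to the usual model of robust optimization.

Let $U$ be a nonempty bounded subset of a real Banach space $Z$. *Affine data* are functions

$$f(x,u)=c(x)+\langle\Phi(x),u\rangle, \tag{7}$$

where $c:X\to\mathbb R$ and the *coefficient map* $\Phi:X\to Z^*$ are locally Lipschitz. Such data are admissible.

Let $\widetilde U$ be the weak\* closure of $U$ in $Z^{**}$. Formula (7) defines $f(x,z)$ for all $z\in\widetilde U$. For $\phi\in Z^*$, put

$$\sigma(\phi):=\sup_{u\in U}\langle\phi,u\rangle,\qquad \widetilde U(\phi):=\{z\in\widetilde U:\langle\phi,z\rangle=\sigma(\phi)\}.$$

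Give $U$ either the norm topology or the weak topology. The inclusion of $U$ extends to a continuous surjection $\pi:\beta U\to(\widetilde U,\text{weak*})$, and $\hat f(x,\mu)=f(x,\pi\mu)$. In both cases, the pointbased counterpart of $Df(\bar x)$ is therefore

$$Pf(\bar x):=\mathrm{cl}^*\mathrm{co}\bigcup\{\partial_1f(\bar x,z):z\in\widetilde U(\Phi(\bar x))\}\subseteq Df(\bar x).$$

**Lemma 4.1** *For affine data, $Df(\bar x)=Pf(\bar x)$ in each of the following cases:*

*(a) $U$ carries the norm topology;*

*(b) $U$ carries the weak topology and $\Phi(\bar x)$ does not attain its supremum on $U$.*

**Proof** Let $\mu_n\to\mu$ with $\mu$ active at $\bar x$. It suffices to prove that $\|\pi\mu_n-\pi\mu\|\to0$. Indeed, if $L$ is a Lipschitz rank of $\Phi$ near $\bar x$, then for $x$ near $\bar x$,

$$\partial_1f(x,\pi\mu_n)\subseteq\partial_1f(x,\pi\mu)+L\|\pi\mu_n-\pi\mu\|B_{X^*}.$$

All limits in (1) then lie in $\partial_1f(\bar x,\pi\mu)$.

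In case (b), apply Lemma 2.2 to $h(\nu):=\sigma(\Phi(\bar x))-\langle\Phi(\bar x),\pi\nu\rangle$.

In case (a), suppose that norm convergence fails. Along a subsequence, there are $\varepsilon>0$ and $v_n\in B_{Z^*}$ such that the functions $h_n(\nu):=\langle v_n,\pi\nu-\pi\mu\rangle$ satisfy $h_n(\mu_n)>2\varepsilon$. Each $h_j$ is continuous and vanishes at $\mu$. After a further extraction, $h_j(\mu_n)<\varepsilon$ whenever $j<n$. Thus $\mu_n$ lies in the closure of

$$A_n:=\{u\in U:h_n(u)>2\varepsilon,\ h_j(u)<\varepsilon\text{ for all }j<n\}.$$

Points of different sets $A_n$ are more than $\varepsilon$ apart. The continuous extension to $\beta U$ of $\min\{\varepsilon,\operatorname{dist}(\cdot,\bigcup_nA_{2n})\}$ therefore equals $0$ at every $\mu_{2n}$ and $\varepsilon$ at every $\mu_{2n+1}$. This contradicts convergence. □

**Definition 4.1** For $\phi\in Z^*$, let

$$\delta(U,\phi):=\sup\Big\{\limsup_n\langle v_n,u_n\rangle-\sup_{z\in\widetilde U(\phi)}\limsup_n\langle v_n,z\rangle\Big\},$$

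where the outer supremum is over all sequences $v_n\in B_{Z^*}$ and $u_n\in U$ with $\langle\phi,u_n\rangle\to\sigma(\phi)$. The *defect* of $U$ is $\delta(U):=\sup_{\phi\in Z^*}\delta(U,\phi)$.

Taking $v_n=0$ shows that $\delta(U,\phi)\ge0$. The next proposition turns a positive defect into an optimization problem. Its two objectives take turns blocking descent, and each changes its coefficients while the other one blocks.

**Proposition 4.1** *Let $0<d<\delta(U,\phi)$, and let $\ell\in X^*$ have norm $1$. There is an unconstrained problem with two affine objectives, whose coefficient maps are $1$-Lipschitz and equal $\phi$ at $0$, such that $0$ is a solution and*

$$Pf_1(0)\cup Pf_2(0)\subseteq\{-\rho\ell:\rho\ge d\}.$$

**Proof** There are sequences as in Definition 4.1 and numbers $a,b$ with $a-b>d$ such that

$$\langle v_n,u_n\rangle\ge a\ \text{ for all }n,\qquad \limsup_n\langle v_n,z\rangle\le b\ \text{ for all }z\in\widetilde U(\phi).$$

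Put $R:=\sup_{u\in U}\|u\|$, and choose $\varepsilon>0$ with

$$a-b-\varepsilon-2\varepsilon R\ge(1+2\varepsilon)d .$$

Passing to a subsequence, we may also assume that $\sigma(\phi)-\langle\phi,u_n\rangle\le\varepsilon e^{-n/\varepsilon}$.

For $k=1,2$, define a continuous path $\omega_k:\mathbb R\to B_{Z^*}$ as follows. It equals $v_k$ on $(-\infty,k]$. It equals $v_n$ on $[n-1,n]$ for each $n\ge1$ with $n\equiv k\pmod 2$. It is affine on the remaining unit intervals. Each path is $2$-Lipschitz. Put

$$\Psi_k(t):=t\,\omega_k(-\varepsilon\ln|t|)\quad(t\ne0),\qquad \Psi_k(0):=0 .$$

The map $\Psi_k$ is continuous, and it is piecewise $C^1$ away from $0$, with

$$\Psi_k'(t)=\omega_k(s)-\varepsilon\omega_k'(s),\qquad s=-\varepsilon\ln|t|. \tag{8}$$

Hence it is $(1+2\varepsilon)$-Lipschitz. With $t=t(x):=\ell(x)/(1+2\varepsilon)$, define

$$f_k(x,u):=\langle\phi+\Psi_k(t),u\rangle-(a-\varepsilon)t .$$

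The coefficient maps are $1$-Lipschitz in $x$, and $F_k(0)=\sigma(\phi)$.

Fix $z\in\widetilde U(\phi)$. As $t\to0$, the vector $\omega_k(s)$ is a convex combination of vectors $v_n$ whose indices tend to infinity. By (8), the upper limit at $t=0$ of the derivative of $f_k(\cdot,z)$ with respect to $t$ is at most

$$b+2\varepsilon R-a+\varepsilon\le-(1+2\varepsilon)d .$$

Therefore $\partial_1f_k(0,z)\subseteq\{-\rho\ell:\rho\ge d\}$. This ray is convex and weak\* closed, so it contains $Pf_k(0)$.

It remains to show that $0$ is a solution. For the fixed $z$, the function $f_1(\cdot,z)$ decreases in $t$ near $0$. Hence $F_1(x)\ge f_1(x,z)\ge F_1(0)$ for small $x$ with $t\le0$.

If $0<t\le1$, choose $n\ge1$ with $-\varepsilon\ln t\in[n-1,n]$, and let $k\equiv n\pmod2$. Then $\Psi_k(t)=tv_n$ and $t\ge e^{-n/\varepsilon}$. Consequently,

$$F_k(x)\ge f_k(x,u_n)\ge\sigma(\phi)-\varepsilon t+at-(a-\varepsilon)t=F_k(0).$$

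Thus no point near $0$ decreases both objectives. □

**Theorem 4.1** *Let $\bar x$ be a solution of (UMP) with affine data whose coefficient maps are Lipschitz of rank $L>0$ near $\bar x$. Then there is a multiplier such that*

$$0\in\sum_k\theta_kPf_k(\bar x)+\sum_i\lambda_iPg_i(\bar x)+L\,\delta(U)B_{X^*}. \tag{9}$$

*For every $X$ and every bounded $U$, the number $\delta(U)$ is the least nonnegative constant for which this statement holds for all such problems.*

**Proof** Let $f$ be one of the data functions, written as in (7), and put $\phi:=\Phi(\bar x)$. Fix a unit vector $y\in X$ and sequences as in (3). Choose $u_n\in U$ with $f(x_n',u_n)>F(x_n')-\tau_n^2$. Since $U$ is bounded and $\Phi$ is continuous, $\langle\phi,u_n\rangle\to\sigma(\phi)$. After extraction,

$$\frac{c(x_n')-c(x_n)}{\tau_n}\to\gamma\in\mathbb R,\qquad v_n:=\frac{\Phi(x_n')-\Phi(x_n)}{L\tau_n}\in B_{Z^*}.$$

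By Definition 4.1,

$$\begin{aligned}F^\circ(\bar x;y)&\le\gamma+L\limsup_n\langle v_n,u_n\rangle\\&\le\sup_{z\in\widetilde U(\phi)}\Big(\gamma+L\limsup_n\langle v_n,z\rangle\Big)+L\delta(U)\\&\le\sup_{z\in\widetilde U(\phi)}f(\cdot,z)^\circ(\bar x;y)+L\delta(U).\end{aligned}$$

The last expression is the support function at $y$ of the weak\* compact convex set $Pf(\bar x)+L\delta(U)B_{X^*}$. This set therefore contains $\partial F(\bar x)$, and Lemma 2.1 yields (9).

If $0\le d'<\delta(U)$, choose $\phi$ and $d$ with $d'<d<\delta(U,\phi)$. The problem in Proposition 4.1 violates (9) with $L=1$ and with $d'$ in place of $\delta(U)$. □

We next compare the defect with the Hausdorff measure of noncompactness

$$\chi(U):=\inf\{r>0:U\subseteq A+rB_Z\text{ for some finite }A\subseteq Z\}.$$

Write $C(\phi):=\mathrm{cl}^*\mathrm{co}\,\widetilde U(\phi)\subseteq Z^{**}$.

**Lemma 4.2** *If $d>\delta(U,\phi)$, there is $\eta>0$ such that every $u\in U$ with $\langle\phi,u\rangle>\sigma(\phi)-\eta$ belongs to $C(\phi)+dB_{Z^{**}}$.*

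**Proof** Otherwise there are $u_n\in U$ outside this weak\* compact convex set with $\langle\phi,u_n\rangle\to\sigma(\phi)$. Separation gives unit vectors $v_n\in Z^*$ with $\langle v_n,u_n\rangle\ge\langle v_n,z\rangle+d$ for all $z\in C(\phi)$. Taking upper limits yields $\delta(U,\phi)\ge d$, a contradiction. □

**Theorem 4.2** *Every nonempty bounded subset $U$ of a Banach space satisfies*

$$\tfrac12\chi(U)\le\delta(U)\le2\chi(U).$$

**Proof** *Upper bound.* Let $r>\chi(U)$, and take $\phi$, $(u_n)$ and $(v_n)$ as in Definition 4.1. Choose a subsequence along which $\langle v_n,u_n\rangle$ tends to its upper limit and all $u_n$ lie in one ball of radius $r$. Let $z$ be a weak\* cluster point of this subsequence. Then $z\in\widetilde U(\phi)$, and $\|u_n-z\|\le2r$ along the subsequence. Hence

$$\limsup_n\langle v_n,u_n\rangle\le\limsup_n\langle v_n,z\rangle+2r,$$

and $\delta(U)\le2r$.

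*Lower bound.* We may assume that $\chi(U)>0$. Let $0<r<\chi(U)$ and $d>\delta(U)$. We show that $r\le2d$.

For every finite-dimensional subspace $E\subseteq Z$, some $u\in U$ satisfies $\operatorname{dist}(u,E)>r$. Otherwise $U$ would lie within distance $r$ of a bounded subset of $E$, giving $\chi(U)\le r$.

We construct finite sets $A_1\subseteq A_2\subseteq\cdots\subseteq U$, starting from a singleton. Given $A_n$, the preceding observation and the Hahn–Banach theorem provide $u_n\in U$ and $v_n\in B_{Z^*}$ with

$$v_n=0\ \text{ on }A_n,\qquad \langle v_n,u_n\rangle>r. \tag{10}$$

The elements of $U$ define a totally bounded set of functionals on $Y_n:=\operatorname{span}\{v_1,\dots,v_n\}$. We can therefore choose a finite set $A_{n+1}$, with $A_n\subseteq A_{n+1}\subseteq U$, such that

$$\sigma(\phi)\le\max_{u\in A_{n+1}}\langle\phi,u\rangle+\|\phi\|/n\qquad\text{for all }\phi\in Y_n .$$

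Let $A:=\bigcup_nA_n$, and let $Y$ be the norm closure of $\bigcup_nY_n$. Since $U$ is bounded, it follows that

$$\sup_{u\in A}\langle\phi,u\rangle=\sigma(\phi)\qquad\text{for all }\phi\in Y. \tag{11}$$

In $Z^{**}$, put

$$S:=\mathrm{cl}^*\mathrm{co}\,U,\qquad M:=S\cap(A+dB_{Z^{**}}).$$

For each $\phi\in Y$, Lemma 4.2 and (11) show that $M$ meets $C(\phi)$. Thus every $\phi\in Y$ attains its supremum over $S$ at a point of $M$. This applies in particular to all infinite convex combinations of the $v_n$.

By (10), the sequence $(v_n)$ eventually vanishes at each point of $A$. Hence $\limsup_n\langle v_n,z\rangle\le d$ for all $z\in M$. Lemma 2.3 extends this inequality to $S$, which contains $\widetilde U=\widetilde U(0)$. Finally, apply Definition 4.1 at $\phi=0$ to the sequences in (10). This gives

$$r-d\le\delta(U,0)<d,$$

as required. □

The following example shows that neither constant can be improved, even for closed convex sets.

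**Example 4.1** Let $Z=c_0$, so that $Z^*=\ell^1$ and $Z^{**}=\ell^\infty$. Denote the unit vectors by $e_n$.

(a) Let $U=B_{c_0}$, for which $\chi(U)=1$. For $\phi=(2^{-i})_i$, the set $\widetilde U(\phi)$ consists of the single point $z=(1,1,\dots)$. Take $u_n=e_1+\dots+e_{n-1}-e_n$ and $v_n=-e_n$. Then $\langle v_n,u_n\rangle=1$ and $\langle v_n,z\rangle=-1$. Hence $\delta(U)=2=2\chi(U)$.

(b) Let $U=B_{\ell^2}+Q$, where $Q=c_0\cap[0,1]^{\mathbb N}$. This set is convex, and it is closed because $B_{\ell^2}$ is weakly compact in $c_0$. Since $2e_n\in U\subseteq2B_{c_0}$, we have $\chi(U)=2$. We claim that $\delta(U)\le1$. Take sequences as in Definition 4.1 and write $u_n=w_n+q_n$ with $w_n\in B_{\ell^2}$ and $q_n\in Q$.

Suppose first that $\phi\ne0$. Then $(w_n)$ is a maximizing sequence for $\phi$ on $B_{\ell^2}$, so $w_n\to w:=\phi/\|\phi\|_2$ in norm. Let $q\in[0,1]^{\mathbb N}$ be a weak\* cluster point of $(q_n)$. Then $w+q\in\widetilde U(\phi)$ and $\limsup_n\|u_n-w-q\|_\infty\le1$. Thus $\delta(U,\phi)\le1$.

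Now let $\phi=0$. We have $\langle v_n,u_n\rangle\le1+\|v_n^+\|_1$. Pass to a subsequence along which $\|v_n^+\|_1$ tends to its upper limit and $v_n\to v\in\ell^1$ coordinatewise. Given $\varepsilon>0$, choose $N_0$ with $\sum_{i>N_0}|v(i)|<\varepsilon$. After a further extraction, there are $N_0<N_1<\cdots$ with

$$\sum_{N_0<i\le N_{n-1}}|v_n(i)|<\varepsilon,\qquad \sum_{i>N_n}|v_n(i)|<\varepsilon .$$

Set $q(i)=1$ if $i\le N_0$ and $v(i)>0$, or if $N_{n-1}<i\le N_n$ and $v_n(i)>0$. Set $q(i)=0$ otherwise. Then $q\in\widetilde U$ and

$$\langle v_n,q\rangle\ge\|v_n^+\|_1-2\varepsilon-o(1).$$

It follows that $\delta(U,0)\le1+2\varepsilon$ for every $\varepsilon>0$. This proves the claim, and Theorem 4.2 gives $\delta(U)=1=\chi(U)/2$.

We can now decide when the rule (2) holds under affine uncertainty.

**Corollary 4.1** *Let $U$ be a nonempty bounded subset of $Z$.*

*(i) With the norm topology on $U$, the FJ rule is valid for all affine data if and only if $U$ is relatively compact.*

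*(ii) Suppose that $U$ is closed and convex and that $B_{X^*}$ is weak\* sequentially compact. With the weak topology on $U$, the FJ rule is valid for all affine data if and only if $U$ is weakly compact.*

**Proof** (i) By Lemma 4.1(a) and Theorem 4.1, validity is equivalent to $\delta(U)=0$. By Theorem 4.2, this is equivalent to $\chi(U)=0$.

(ii) A weakly compact set satisfies (S) by the Eberlein–Šmulian theorem, so Proposition 3.1 and Lemma 2.1 apply.

If $U$ is not weakly compact, Lemma 2.4 gives $\phi\in Z^*$ that does not attain its supremum on $U$. By Proposition 4.1 and Lemma 4.1(b), it suffices to show that $\delta(U,\phi)>0$.

Suppose that $\delta(U,\phi)=0$. Lemma 4.2 gives $\eta_j\downarrow0$ such that

$$S_j:=\{u\in U:\langle\phi,u\rangle>\sigma(\phi)-\eta_j\}\subseteq C(\phi)+2^{-j}B_{Z^{**}}.$$

The weak\* closure of the convex set $S_{j+1}$ contains $\widetilde U(\phi)$, and hence $C(\phi)$. By the Hahn–Banach theorem, a point of $Z$ has the same distance to a convex subset of $Z$ as to its weak\* closure in $Z^{**}$. Every point of $S_j$ is therefore at distance at most $2^{-j}$ from $S_{j+1}$.

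Choose successively $u_j\in S_j$ with $\|u_{j+1}-u_j\|\le2^{1-j}$. This sequence converges to a point of $U$ at which $\phi$ attains its supremum, a contradiction. □

Directional differentiability of the scenario functions, with no uniformity in the scenario, restores the rule on certain noncompact balls. Recall that a Banach space has the *Schur property* if its weakly null sequences are norm null.

**Corollary 4.2** *Let $U=B_Z$ with the norm topology. The following are equivalent:*

*(a) $Z^*$ has the Schur property.*

*(b) Condition (2) holds for some multiplier whenever the data are affine, $\bar x$ is a solution, and all $\hat f_k(\cdot,\mu)$ and $\hat g_i(\cdot,\mu)$, $\mu\in\beta U$, are directionally differentiable at $\bar x$.*

**Proof** Here $\widetilde U=B_{Z^{**}}$ by Goldstine's theorem, and $Df=Pf$ by Lemma 4.1.

Assume (a), and let $f$ be one of the data functions in (b). Taking $z=0$ shows that $c$ is directionally differentiable at $\bar x$. Hence the quotients $(\Phi(\bar x+\tau y)-\Phi(\bar x))/\tau$ converge at each $z\in Z^{**}$ as $\tau\downarrow0$. Their differences along any two null sequences are weakly null, and so norm null. Thus the quotients converge in norm.

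Since $F=c+\|\Phi\|$, the formula for the directional derivative of a norm gives

$$F'(\bar x;y)=\max_{z\in\widetilde U(\Phi(\bar x))}f(\cdot,z)'(\bar x;y)\le\max_{x^*\in Pf(\bar x)}\langle x^*,y\rangle .$$

If (2) failed for every multiplier, some $y$ would strictly separate $0$ from the weak\* compact convex hull of the sets $Pf_k(\bar x)$ and those $Pg_i(\bar x)$ with $G_i(\bar x)=0$. We could then take all the corresponding derivatives $F_k'(\bar x;y)$ and $G_i'(\bar x;y)$ to be negative. This is impossible at a solution.

If (a) fails, take weakly null unit vectors $v_n\in Z^*$ and points $u_n\in B_Z$ with $\langle v_n,u_n\rangle\to1$. Apply the construction of Proposition 4.1 to these sequences, with $\phi=0$ and $d=1/2$. Then $\Psi_k(t)/t\to0$ weakly as $t\to0$. Every $\hat f_k(\cdot,\mu)$ is therefore Fréchet differentiable at $0$, while (2) fails. □

**Remark 4.1**

(i) Statement (b) of Corollary 4.2 holds for the infinite box $B_{c_0}$. It fails for the ball of every infinite-dimensional Hilbert space.

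(ii) Compactification is intended for problems whose worst case is not attained in $U$. For closed convex $U$, the proof of Corollary 4.1 shows that every nonattaining functional $\phi$ is the value at the solution of the coefficient maps in some counterexample. This holds for both topologies.

(iii) By Theorems 4.1 and 4.2, condition (9) holds with the explicit radius $2L\chi(U)$. It fails for some problem if the radius is $Lr$ with $0\le r<\chi(U)/2$.

## 5 Conclusions

The sequential Stone–Čech FJ rule requires a form of compactness, and Theorem 3.1 identifies that form exactly for general and for continuous data. Under bounded affine uncertainty, a pointbased rule holds with the optimal defect $\delta(U)$. This defect lies between $\chi(U)/2$ and $2\chi(U)$, and both bounds are attained. Our proof that $\delta(U)$ is optimal uses two objectives. We have not determined the least defect for unconstrained problems with a single objective, and unbounded affine uncertainty is not treated here.
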